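# The exact rate of approximation by radial function manifolds with free centers

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal R_n$ be the set of sums of $n$ radial functions with arbitrary profiles and arbitrary centers in $\mathbb R^d$, $d\ge2$. For $r\in\mathbb N$ and $1\le p,q\le\infty$ we prove that the deviation in $L^q(\mathbb B^d)$ of the Sobolev class $W_p^r(\mathbb B^d)$ from $\mathcal R_n$ has the exact order
$$n^{-\frac{r-\gamma}{d-1}},\qquad \gamma=\Big(\frac1p-\frac1{\min\{q,2\}}\Big)_+ .$$
We assume $r>d(1/p-1/q)_+$ when $q\le\max\{p,2\}$, and $r>d/p$ otherwise. For $q=2$ and $p<2$ this order is smaller, by the factor $n^{-(1/p-1/2)}$, than the order for ridge functions and the order given by Lin, Cao and Xu for centers on the unit sphere. The lower bound uses the wave equation, and the upper bound for $q>\max\{p,2\}$ uses the spherical maximal theorem.

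**Keywords** radial function, free centers, rate of approximation, Sobolev class, ridge function

**MSC(2020):** 41A25, 41A30, 41A63, 42B25

## 1 Introduction

A function on $\mathbb R^d$ is radial about a point $a$ if it depends only on $|x-a|$. The radial function manifold $\mathcal R_n$ consists of the sums
$$\sum_{l=1}^n g_l(|x-a_l|),\qquad a_l\in\mathbb R^d,$$
in which both the profiles $g_l$ and the centers $a_l$ are free. It contains every radial basis function network with $n$ units, whatever its activation function and widths. For certain fixed activation functions, DeVore and Ron [4] showed that a free choice of centers gives the rates $n^{-r/d}$ of nonlinear wavelet approximation.

Free profiles were first studied for sums of $n$ ridge functions $g_l(a_l\cdot x)$. The deviation of $W_p^r$ from such sums in $L^q$ has order $n^{-r/(d-1)}$ when $q\le p$. This is due to Maiorov [11] for $p=q=2$, to Gordon, Maiorov, Meyer and Reisner [7] for $q\ge2$, and to Maiorov [13] in general. Geuchen, Salanevich, Schavemaker and Voigtlaender [5] repaired a gap in [13] and extended the result to multivariate ridge functions. For $q=2$ and all $p$ with $r>d(1/p-1/2)_+$, Konovalov, Leviatan and Maiorov [9] found the order
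$$n^{-\frac{r-d(1/p-1/2)_+}{d-1}}.\tag{1}$$

For radial functions, Maiorov [12] obtained the order $n^{-r/(d-1)}$ when $p=q=2$. Lin, Cao and Xu [10] asked whether (1) also describes radial function manifolds. Their main theorem gives the order (1) in $L^2$ when all centers lie on the unit sphere. To our knowledge, these are the only exact orders available for radial function manifolds.

In this paper we remove both the restriction on the centers and the restriction $q=2$. Under the smoothness assumptions of Theorem 1, the order for $\mathcal R_n$ is $n^{-(r-\gamma)/(d-1)}$, with $\gamma$ as in the abstract. Two features are new.

- For $q=2$ and $p<2$, the loss $d(1/p-1/2)$ in (1) drops to $1/p-1/2$, and no further. So with free centers the question of [10] has a negative answer: radial functions are better than ridge functions by a power of $n$.
- For $p\ge2$ and $r>d/p$, the order remains $n^{-r/(d-1)}$ up to and including the uniform norm, with no logarithmic factor. This resembles Kashin's theorem on Kolmogorov widths [8].

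Section 2 contains notation and auxiliary lemmas. The results are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

Throughout, $d\ge2$ and all functions are real. Let $B_\rho$ be the open ball of radius $\rho$ about the origin, $\mathbb B^d=B_1$, and let $\mathbb S^{d-1}$ be the unit sphere. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^d)$. Positive constants $c,C$ may depend on $d$, on the exponents involved and on fixed auxiliary functions. The notation $A\sim B$ means $cB\le A\le CB$.

For $r\in\mathbb N$, the class $W_p^r(\mathbb B^d)$ consists of the Sobolev functions with $\sum_{|\mathbf k|=r}\|D^{\mathbf k}f\|_{L^p(\mathbb B^d)}\le1$. For sets of functions $W,U$ put
$$E(f,U)_{L^q(\Omega)}:=\inf_{R\in U}\|f-R\|_{L^q(\Omega)},\qquad E(W,U)_{L^q(\Omega)}:=\sup_{f\in W}E(f,U)_{L^q(\Omega)}.$$

In the definition of $\mathcal R_n$ we require only that each summand be integrable on the ball where the error is measured. For real $\nu>0$, let $\mathcal S_\nu$ be the set of sums of at most $\nu$ functions in $C^\infty(\mathbb R^d)$, each radial about some point. Thus $\mathcal S_\nu=\{0\}$ for $\nu<1$, and $\mathcal S_\nu+\mathcal S_{\nu'}\subset\mathcal S_{\nu+\nu'}$. Approximating the profiles by functions in $C_c^\infty(0,\infty)$ shows that $\mathcal S_n$ is dense in $\mathcal R_n$ in the $L^1$ norm of any ball. Convolution with a function radial about the origin preserves radiality about any point.

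Let $\mathcal P_m$ be the space of polynomials of degree at most $m$. We regard it also as a subspace of $L^2(\mathbb R^d)$, by restricting to $\mathbb B^d$ and extending by zero, and we denote the orthogonal projector onto it by $\Pi_m$. We use the classical Jackson and Nikol'skii inequalities
$$E(h,\mathcal P_m)_{L^2(\mathbb B^d)}\le Cm^{-1}\|\nabla h\|_{L^2(\mathbb B^d)},\qquad \|P\|_{L^\infty(\mathbb B^d)}\le Cm^d\|P\|_{L^2(\mathbb B^d)}\quad(P\in\mathcal P_m).\tag{2}$$

Let $\mathcal B^p_\lambda$ be the space of $f\in L^p(\mathbb R^d)$ whose Fourier transform is supported in $\{|\xi|\le\lambda\}$; see [14] for its basic properties. Fix a radial Schwartz function $\Phi$ with $0\le\hat\Phi\le1$, $\hat\Phi=1$ for $|\xi|\le1$, and $\hat\Phi=0$ for $|\xi|\ge2$. Put $\Phi_\lambda(x):=\lambda^d\Phi(\lambda x)$. Finally, $A_th(a)$ is the mean value of $h$ on the sphere with center $a$ and radius $t$.

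The first lemma collects three published results.

**Lemma 1.** (a) (Warren [18]; in this form, see [6].) *Let $J\ge k$ real polynomials in $k$ variables have degree at most $\Delta\ge1$. Their signs take at most $(8e\Delta J/k)^k$ values in $\{-1,0,1\}^J$. In particular, the number of values is at most $(8e\Delta J)^k$ for all $J,k\ge1$.*

(b) (Stein [17] for $d\ge3$, Bourgain [2] for $d=2$.) *If $d/(d-1)<s\le\infty$, then $\|\sup_{t>0}|A_th|\|_s\le C\|h\|_s$ for all continuous, compactly supported $h$.*

(c) (Rosenthal [16].) *If $\zeta_l$ are independent centered random variables with $|\zeta_l|\le b$ and $\sum\mathbf E\zeta_l^2\le v$, then $\mathbf E|\sum\zeta_l|^{2k}\le C_k(v^k+vb^{2k-2})$ for $k\in\mathbb N$.*

Lemmas 2 and 3 are versions of results of Maiorov [12, Lemma 7.1 and Theorem 5.1]. We include proofs of the forms we need.

**Lemma 2.** *There is a set $Z\subset\mathbb S^{d-1}$ of at most $Cm^{d-1}$ points such that every $P\in\mathcal P_m$ is a sum of polynomials radial about points of $Z$.*

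*Proof.* Let $Z$ be an interpolation set for the restrictions of $\mathcal P_m$ to the sphere. Let $V$ be the span of the functions $|x-a|^{2k}$ with $a\in Z$ and $k\le m$. On the sphere, $|x-a|^{2k}=(1+|x|^2-2a\cdot x)^k$ has degree at most $m$ in $a$. Hence $V$ contains these functions for all $a\in\mathbb S^{d-1}$.

Let $Y$ be a homogeneous harmonic polynomial of degree $l\le k$. By the Funk–Hecke formula, $\int_{\mathbb S^{d-1}}(a\cdot x)^jY(a)\,da=c_{j,l}|x|^{j-l}Y(x)$. Here $c_{l,l}\ne0$, and $c_{j,l}=0$ unless $j-l$ is even and nonnegative. Therefore $\int|x-a|^{2k}Y(a)\,da$ equals $Y(x)$ times a polynomial in $|x|^2$ of exact degree $k-l$. It follows that $|x|^{2i}Y(x)\in V$ whenever $i+l\le m$, and the span of these functions contains $\mathcal P_m$. □

**Lemma 3.** *For $P\in\mathcal P_m$ there are polynomials $\pi_j(\rho,e;P)$, $0\le j\le2m$, in $(\rho,e)\in\mathbb R\times\mathbb R^d$, of degree at most $4m$ and linear in $P$, with the following property. If $|e|=1$ and $G\in C^\infty(\mathbb R^d)$ is radial about $\rho e$, then*
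$$\int_{\mathbb B^d}GP\,dx=\sum_{j=0}^{2m}\pi_j(\rho,e;P)\,t_j,$$
*where the numbers $t_j=t_j(G,\rho,e)$ do not depend on $P$.*

*Proof.* The space $\mathcal P_m$ has a basis of powers $P=(\xi\cdot x)^k$, $k\le m$, and it suffices to treat these. Put $u:=e\cdot x$ and $\sigma:=|x|^2-2\rho u$. In the integral we may replace $P$ by its average over the orthogonal maps fixing $e$. This average is
$$\sum_{2j\le k}b_{k,j}\,(\xi\cdot e)^{k-2j}\big(|\xi|^2-(\xi\cdot e)^2\big)^j\,u^{k-2j}(\sigma+2\rho u-u^2)^j,$$
where $b_{k,j}$ depends only on $d,k,j$. It has degree at most $m$ in $(u,\sigma)$, and its coefficients have degree at most $2m$ in $(\rho,e)$.

Let $y:=x-\rho e$ and $X:=|y|^2e-(y\cdot e)y$. Since $X\cdot y=0$, we have $X\cdot\nabla G=X\cdot\nabla\sigma=0$. Direct computation gives
$$X\cdot\nabla u=\sigma+2\rho u-u^2,\qquad \operatorname{div}X=-(d-1)(u-\rho),\qquad X\cdot x=\rho(1-u^2)\ \text{ on }\mathbb S^{d-1}.$$
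Consequently
$$\operatorname{div}(u^i\sigma^lX)=\sigma^l\big(-(i+d-1)u^{i+1}+(2i+d-1)\rho u^i+i\sigma u^{i-1}\big).$$
By induction on the power of $u$, the average of $P$ can be written as $p_0(\sigma)+\operatorname{div}(p_1(u,\sigma)X)$ with $\deg p_0\le m$ and $\deg p_1\le m-1$. The coefficients of $p_0$ and $p_1$ are polynomials of degree at most $3m$ in $(\rho,e)$. The divergence theorem now yields
$$\int_{\mathbb B^d}GP=\int_{\mathbb B^d}G\,p_0(\sigma)+\rho\int_{\mathbb S^{d-1}}G\,p_1(u,1-2\rho u)(1-u^2).$$
Take for the $t_j$ the numbers $\int_{\mathbb B^d}G\sigma^i$, $0\le i\le m$, and $\rho\int_{\mathbb S^{d-1}}Gu^i(1-u^2)$, $0\le i<m$. □

The next lemma reduces all configurations of centers, however clustered or distant, to finitely many subspaces.

**Lemma 4.** *Let $m\ge2$ and $n\ge1$. There is a family $\mathcal Q$ of at most $m^{C_0n}$ orthogonal projectors onto subspaces of $\mathcal P_m$ of dimension at most $3mn$, where $C_0=C_0(d)$, with the following property. For any $a_1,\dots,a_n\in\mathbb R^d$ there is $Q\in\mathcal Q$ such that*
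$$\|(\Pi_m-Q)R\|_2\le m^{-d-1}\|\Pi_mR\|_2$$
*for all $R\in\mathcal S_n$ with centers $a_1,\dots,a_n$.*

*Proof.* Let $D:=\dim\mathcal P_m\le m^{2d}$ and fix an orthonormal basis of $\mathcal P_m$. Write $a_l=\rho_le_l$ with $|e_l|=1$, and put $z:=(\rho_l,e_l)_{l\le n}\in\mathbb R^{(d+1)n}$. By Lemma 3, $\Pi_mR$ lies in the range of a $D\times(2m+1)n$ matrix $M(z)$ whose entries are polynomials of degree at most $4m$. The orthogonal projector $P_z$ onto this range is the limit, as $s\to\infty$, of
$$Q(z,s):=I-\big(I+s^2M(z)M(z)^T\big)^{-1}.$$
The entries of $Q(z,s)$ lie in $[-1,1]$. They are quotients of polynomials in $(z,s)$ of degree at most $10mD$, with a positive denominator.

Put $\varepsilon:=m^{-d-1}$. Classify the matrices $Q(z,s)$ by the signs of the differences between their entries and the numbers $i\varepsilon/D$, $i\in\mathbb Z$, $|i|\le D/\varepsilon$. By Lemma 1(a) there are at most $m^{C_0n}$ classes. Each class has diameter at most $\varepsilon$ in the operator norm, and every $P_z$ lies in the closure of some class. Form $\mathcal Q$ by choosing one $P_z$ from each closure that contains one. □

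The last lemma is the usual thresholding argument, applied to radial atoms.

**Lemma 5.** *Let $1\le p\le q\le\infty$, $f\in\mathcal B^p_\lambda$ and $\nu>0$. There is $S\in\mathcal S_\nu\cap\mathcal B^p_{2\lambda}$ with*
$$\|f-S\|_q\le C(\lambda^d/\nu)^{1/p-1/q}\|f\|_p .$$

*Proof.* If $p=q$, take $S=0$. Otherwise use the sampling formula $f(x)=\sum_{k\in\mathbb Z^d}c_k\Phi(\lambda x-k)$ with $c_k=f(k/\lambda)$. The Plancherel–Pólya inequality gives $\|c\|_{\ell^p}\le C\lambda^{d/p}\|f\|_p$. Let $S$ consist of the $\lfloor\nu\rfloor$ terms with the largest $|c_k|$. The sequence $c'$ of the remaining coefficients satisfies $\|c'\|_{\ell^q}\le\nu^{1/q-1/p}\|c\|_{\ell^p}$, and $\|f-S\|_q\le C\lambda^{-d/q}\|c'\|_{\ell^q}$. □

## 3 Main results

Put $\gamma:=(1/p-1/\min\{q,2\})_+$.

**Theorem 1.** *Let $d\ge2$, $r\in\mathbb N$ and $1\le p,q\le\infty$. Assume that*
$$r>d(1/p-1/q)_+\ \text{ if } q\le\max\{p,2\},\qquad r>d/p\ \text{ if } q>\max\{p,2\}.\tag{3}$$
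*Then, for all sufficiently large $n$,*
$$E\big(W_p^r(\mathbb B^d),\mathcal R_n\big)_{L^q(\mathbb B^d)}\sim E\big(W_p^r(\mathbb B^d),\mathcal S_n\big)_{L^q(\mathbb B^d)}\sim n^{-\frac{r-\gamma}{d-1}}.$$
*The lower bound holds without assumption (3). If $q\le p$, the order $n^{-r/(d-1)}$ also holds when the centers are confined to $\mathbb S^{d-1}$.*

For $q=2$, condition (3) is the smoothness condition of [10]. For $p<2$ the order is then $n^{-(1/p-1/2)}$ times the order (1). For example, if $d=2$, $p=1$ and $r=2$, we obtain $n^{-3/2}$ in place of $n^{-1}$. The subclass of functions radial about the origin, which is also considered in [10], lies in $\mathcal R_1$ and needs no discussion here.

If $q\le\max\{p,2\}$ or $q=\infty$, then (3) is precisely the condition for compact embedding into $L^q$. In the remaining compact range, where $\max\{p,2\}<q<\infty$ and $d(1/p-1/q)<r\le d/p$, we prove only the lower bound and do not claim that it is sharp.

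Theorem 1 rests on two further results. The first bounds the uniform error for a band-limited function in terms of its $L^2$ norm.

**Theorem 2.** *Let $\beta>\beta_0:=\frac d{2(d-1)}$, $\lambda\ge1$ and $0<\nu\le\lambda^{d-1}$. For every $f\in\mathcal B^2_\lambda$,*
$$E(f,\mathcal S_\nu)_{L^\infty(\mathbb B^d)}\le C(d,\beta)\,(\lambda^{d-1}/\nu)^\beta\|f\|_2 .$$

The second says that a suitable sum of $N$ small bumps cannot be approximated by $cN$ radial functions, even though each bump is itself radial. Fix a radial $\eta\in C_c^\infty(B_{1/4})$ such that $\psi:=\eta*\eta$ satisfies $\|\psi\|_2=1$. For $L\in\mathbb N$ put
$$\delta:=\frac1{8dL},\qquad \Gamma:=\delta\{1,\dots,L\}^d\subset B_{1/8},\qquad \psi_x:=\delta^{-d/2}\psi\Big(\frac{\cdot-x}\delta\Big).\tag{4}$$
The functions $\psi_x$, $x\in\Gamma$, have disjoint supports in $B_{1/4}$ and are orthonormal.

**Theorem 3.** *There is $c_0>0$ such that, for all sufficiently large $L$, some set $\Gamma'\subset\Gamma$ of $N=L^{d-1}$ points satisfies*
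$$E\Big(\sum_{x\in\Gamma'}\psi_x,\ \mathcal S_{c_0N}\Big)_{L^2(B_2)}\ge\frac18\sqrt N .$$

## 4 Proofs of the main results

**Proof of Theorem 2.** Assume $\|f\|_2\le1$ and put $\Lambda:=\lambda^{d-1}/\nu\ge1$. We first prove the following statement.

*Claim. For each $\theta\in(0,1)$ there are $S\in\mathcal S_\nu$ and $f'\in\mathcal B^2_{2\lambda}$ such that*
$$\|f'\|_2\le\theta,\qquad\|f-S-f'\|_{L^\infty(\mathbb B^d)}\le C_\theta\Lambda^\beta .$$
*If $\nu<1$, one can take $S=f'=0$.*

For $\nu<1$ this follows from $\|f\|_\infty\le C\lambda^{d/2}\le C\Lambda^{\beta}$. So let $\nu\ge1$ and $n:=\lfloor\nu\rfloor$. We represent $f$ as an integral over centers and then sample the integral, as in Maurey's method [15].

*Step 1: an integral representation.* The operator $A_t$ has the real Fourier multiplier $\mathcal J(t|\xi|)$, where $\mathcal J$ is a normalized Bessel function. It satisfies $|\mathcal J(s)|+|\mathcal J'(s)|\le C(1+s)^{-(d-1)/2}$ and
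$$\mathcal J(s)=c\,s^{-(d-1)/2}\cos\big(s-(d-1)\pi/4\big)+O(s^{-(d+1)/2}),\qquad s\to\infty.$$
Fix a nonzero $w\in C_c^\infty(1,2)$ with $w\ge0$. The continuous function $\omega(\xi):=\int w(t)\mathcal J(t|\xi|)^2dt$ is positive, since the zeros of $\mathcal J$ are isolated. The asymptotic formula therefore gives $\omega(\xi)\sim(1+|\xi|)^{1-d}$.

Let $\tilde f$ have Fourier transform $\hat f/\omega$. Then $f=\int w(t)A_tA_t\tilde f\,dt$. In polar coordinates this reads
$$f(x)=\int_{\mathbb R^d}g_a(|x-a|)\,da,\qquad g_a(t):=\frac{w(t)}{|\mathbb S^{d-1}|\,t^{d-1}}\,A_t\tilde f(a).$$
Each $g_a$ belongs to $C_c^\infty(1,2)$. Put
$$\mu(a):=\lambda^{1-d}\int_1^2\big(g_a(t)^2+\lambda^{-2}g_a'(t)^2\big)\,dt.$$
Plancherel's theorem in the variable $a$ gives $\int\mu\le C$. The inequality $\max g_a^2\le2\int|g_ag_a'|$ gives $\max g_a^2\le\lambda^d\mu(a)$.

*Step 2: sampling.* Let $F(x):=\int_{B_4}g_a(|x-a|)\,da$. Then $F=f$ on $B_2$, and $\|F\|_2\le C\lambda^{(d-1)/2}$ by Minkowski's inequality. Let $\varrho$ be the probability density on $B_4$ proportional to $1+\mu$, so that $\varrho\sim1+\mu$. Choose $a_1,\dots,a_n$ independently with density $\varrho$ and put
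$$R(x):=\frac1n\sum_{l=1}^n\frac{g_{a_l}(|x-a_l|)}{\varrho(a_l)},\qquad H:=F-R.$$
For each $x$, the value $H(x)$ is a sum of independent centered variables. Since $\beta_0\le1$, these are bounded by
$$b:=C\lambda^{d/2}/n\le C\Lambda^{\beta_0}.$$
The sum of their variances is at most
$$v(x):=\frac1n\int_{B_4}\frac{g_a(|x-a|)^2}{\varrho(a)}\,da .$$

We have $\int g_a^2\le C\lambda^{d-1}\varrho(a)$ for $a\in B_4$. Hence, for continuous, compactly supported $h\ge0$,
$$\int vh\le\frac Cn\int_{B_4}\frac1{\varrho(a)}\int_1^2g_a(t)^2A_th(a)\,dt\,da\le C\Lambda\int_{B_4}\sup_{t>0}A_th(a)\,da .$$
By Hölder's inequality, Lemma 1(b) and duality,
$$\|v\|_s\le C_s\Lambda\qquad(1\le s<d).\tag{5}$$

*Step 3: the large values of the error.* Choose $s\in(1,d)$ with $s\le2\beta(s-1)$, which is possible because $\beta>\beta_0$. Choose an integer $k\ge d$ with $(2k-2)(\beta-\beta_0)\ge1$. Let $\tau:=K\Lambda^\beta$, where $K\ge1$, and put $H^\sharp:=H\mathbf 1_{\{|H|>\tau\}}$. Lemma 1(c) gives, pointwise,
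$$\mathbf E(H^\sharp)^2\le\min\big\{v,\ C\tau^{2-2k}(v^k+vb^{2k-2})\big\}\le C\tau^{2-2s}v^s+C(b/\tau)^{2k-2}v .$$
In the last inequality we used the first term of the minimum where $v>\tau^2$ and the second term elsewhere. Integrating and using (5), we get
$$\mathbf E\|H^\sharp\|_2^2\le CK^{2-2s}\Lambda^{s-2\beta(s-1)}+CK^{2-2k}\Lambda^{1-(2k-2)(\beta-\beta_0)}\le CK^{2-2s}.$$
For $K=K(d,\beta,\theta)$ large enough, some choice of centers therefore gives $\|H^\sharp\|_2\le\theta$.

Put $S:=\Phi_\lambda*R\in\mathcal S_\nu$ and $f':=\Phi_\lambda*H^\sharp\in\mathcal B^2_{2\lambda}$. Then $\|f'\|_2\le\theta$. Since $f=\Phi_\lambda*f$,
$$f-S-f'=\Phi_\lambda*(f-F)+\Phi_\lambda*(H-H^\sharp).$$
The second term is bounded by $C\tau$. Since $f-F$ vanishes on $B_2$, the first term is bounded on $\mathbb B^d$ by $\|f-F\|_2\|\Phi_\lambda\|_{L^2(\{|y|\ge1\})}\le C$. This proves the Claim.

*Step 4: iteration.* Take $\theta:=2^{-d\beta-1}$ and $f_0:=f$. Suppose that $f_i\in\mathcal B^2_{2^i\lambda}$ and $\|f_i\|_2\le\theta^i$. Apply the Claim to $\theta^{-i}f_i$, with $2^i\lambda$ and $2^{-i-1}\nu$ in place of $\lambda$ and $\nu$. We obtain $S_i\in\mathcal S_{2^{-i-1}\nu}$ and $f_{i+1}\in\mathcal B^2_{2^{i+1}\lambda}$ with $\|f_{i+1}\|_2\le\theta^{i+1}$ and
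$$\|f_i-S_i-f_{i+1}\|_{L^\infty(\mathbb B^d)}\le C\theta^i(2^{id+1}\Lambda)^\beta\le C2^{-i}\Lambda^\beta .$$
The process ends with $f_{i+1}=0$ as soon as $2^{-i-1}\nu<1$. The sum $\sum S_i\in\mathcal S_\nu$ is the required approximant. □

**Proof of Theorem 3.** Let $U_t:=\cos(t\sqrt{-\Delta})$ for $0\le t\le1/2$. These operators are self-adjoint contractions of $L^2(\mathbb R^d)$. They preserve radiality about every point, a fact also used in the study of completeness of radial functions [1]. By finite speed of propagation,
$$\|U_th\|_{L^2(\mathbb B^d)}\le\|h\|_{L^2(B_2)}.\tag{6}$$
The idea is that an approximation of $f$ yields approximations of all the waves $U_tf$ with the same centers, whereas these waves spread over too many dimensions.

Split $\Gamma$ into $N$ columns of $L$ points parallel to the last coordinate axis. Choose a point $x_i$ uniformly from the $i$-th column, independently for $i=1,\dots,N$, and put $f:=\sum_i\psi_{x_i}$. Then $\|f\|_2^2=N$ and $\|\nabla f\|_2\le CL\sqrt N$.

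Let $m:=KL$, where $K\ge2$ is an integer, and write $\Pi:=\Pi_m$. The function $U_tf$ is supported in $\mathbb B^d$ and $\|\nabla U_tf\|_2\le\|\nabla f\|_2$. By (2) we can fix $K$, independently of $L$ and of the points $x_i$, so that
$$\|(I-\Pi)U_tf\|_2+2m^{-d-1}\sqrt N\le\tfrac18\sqrt N.\tag{7}$$
Since $2\int_0^{1/2}\cos^2(t\rho)\,dt=\frac12+\frac{\sin\rho}{2\rho}\ge\frac13$, we also have
$$2\int_0^{1/2}\|U_tf\|_2^2\,dt\ge\frac N3.\tag{8}$$

Let $n:=\lfloor c_0N\rfloor$ and let $\mathcal Q$ be the family from Lemma 4. For $Q\in\mathcal Q$ put
$$T_Q:=2\int_0^{1/2}U_tQU_t\,dt,\qquad T_Q(x,y):=\langle T_Q\psi_x,\psi_y\rangle .$$
Then $0\le T_Q\le I$. We shall show that, for $c_0$ small and $L$ large, some choice of the points satisfies
$$\langle T_Qf,f\rangle=\sum_{i,j}T_Q(x_i,x_j)\le\frac N{16}\qquad\text{for all }Q\in\mathcal Q.\tag{9}$$

*Step 1: the diagonal terms.* Let $\Sigma:=2\int_0^{1/2}\sum_iU_t\psi_{x_i}\otimes U_t\psi_{x_i}\,dt$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt norm gives
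$$\sum_iT_Q(x_i,x_i)=\operatorname{tr}(Q\Sigma)\le(3mn)^{1/2}\|\Sigma\|_{HS}.$$
Moreover,
$$\|\Sigma\|_{HS}^2=4\int_0^{1/2}\!\!\int_0^{1/2}\sum_{i,j}\langle U_t\psi_{x_i},U_s\psi_{x_j}\rangle^2\,dt\,ds .$$
By independence and Bessel's inequality, the terms with $i\ne j$ have total expectation at most
$$\sup_{s,t}\,L^{-2}\sum_{x,y\in\Gamma}\langle U_sU_t\psi_x,\psi_y\rangle^2\le L^{d-2}=N/L .$$
For $i=j$ the inner product equals $\frac12\big(\chi(\frac{t+s}\delta)+\chi(\frac{t-s}\delta)\big)$, where
$$\chi(z):=(2\pi)^{-d}\int\cos(z|\xi|)\,|\hat\psi(\xi)|^2d\xi .$$
In polar coordinates, $\chi$ is the cosine transform of a square integrable function, so $\chi\in L^2(\mathbb R)$. Each term with $i=j$ thus contributes at most $C\delta$.

Hence $\mathbf E\|\Sigma\|_{HS}^2\le CN/L$. With probability at least $1/2$ we then have, simultaneously for all $Q\in\mathcal Q$,
$$\sum_iT_Q(x_i,x_i)\le C(KnN)^{1/2}\le N/32,\tag{10}$$
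provided $c_0$ is small enough.

*Step 2: the off-diagonal terms.* Fix $Q$ and suppose that $\sum_{i\ne j}T_Q(x_i,x_j)>N/32$. We use the standard decoupling device (cf. [3]). Averaging over all subsets of $\{1,\dots,N\}$ shows that some subset $\mathcal I$ satisfies
$$\sum_{i\in \mathcal I}h(x_i)>2^{-7}N,\qquad\text{where } h(x):=\sum_{j\notin \mathcal I}T_Q(x,x_j).\tag{11}$$

Fix $\mathcal I$ and condition on the points $x_j$ with $j\notin \mathcal I$. Bessel's inequality gives $\sum_{x\in\Gamma}h(x)^2\le N$. Thus the set $Z:=\{x\in\Gamma:|h(x)|>2^{-8}\}$ has at most $2^{16}N$ points. Let $Y$ be the number of $i\in \mathcal I$ with $x_i\in Z$. If (11) holds, then
$$2^{-8}N<\sum_{i\in \mathcal I,\ x_i\in Z}|h(x_i)|\le(YN)^{1/2},$$
so $Y>2^{-16}N$. On the other hand, if $z_i$ is the number of points of $Z$ in the $i$-th column, then
$$\mathbf E\,L^Y=\prod_{i\in \mathcal I}\Big(1+\frac{(L-1)z_i}L\Big)\le e^{|Z|}\le e^{2^{16}N}.$$

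Apply Markov's inequality and sum over $\mathcal I$ and $Q$. For $L\ge K$ we have $|\mathcal Q|\le L^{2C_0c_0N}$. So the probability that the off-diagonal sum exceeds $N/32$ for some $Q\in\mathcal Q$ is at most
$$L^{2C_0c_0N}\,2^N\,e^{2^{16}N}\,L^{-2^{-16}N}.$$
If $2C_0c_0\le2^{-17}$, this tends to zero as $L\to\infty$. Together with (10), this proves (9).

*Step 3: conclusion.* Fix points satisfying (9), and suppose that $\|f-R\|_{L^2(B_2)}<\frac18\sqrt N$ for some $R\in\mathcal S_n$. Multiplying each summand by a cutoff that is radial about its center and equals $1$ on $B_2$, we may assume that the summands have compact support. Then all $U_tR$ belong to $\mathcal S_n$ and have the same centers as $R$. Let $Q\in\mathcal Q$ correspond to these centers.

By (6), $\|\Pi U_t(f-R)\|_2\le\frac18\sqrt N$, and hence $\|\Pi U_tR\|_2\le2\sqrt N$. Write
$$U_tf=(I-\Pi)U_tf+(\Pi-Q)U_tR+(\Pi-Q)U_t(f-R)+QU_tf .$$
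Lemma 4 and (7) give $\|U_tf\|_2\le\frac14\sqrt N+\|QU_tf\|_2$. Taking quadratic means over $t\in[0,1/2]$ and using (8) and (9), we obtain $1/\sqrt3\le1/4+1/4$. This is a contradiction. □

**Proof of Theorem 1.** Since $\mathcal S_n\subset\mathcal R_n$, it suffices to prove the upper bound for $\mathcal S_n$ and the lower bound for $\mathcal R_n$.

*Step 1: the upper bound at a single scale.* We show that there is $\kappa\ge0$ with $\gamma+(d-1)\kappa<r$ such that
$$E(h,\mathcal S_{2\nu})_{L^q(\mathbb B^d)}\le C\lambda^\gamma\Lambda^\kappa\|h\|_p,\qquad\Lambda:=\lambda^{d-1}/\nu,\tag{12}$$
whenever $\lambda\ge1$, $0<\nu\le\lambda^{d-1}$ and $h\in\mathcal B^p_\lambda$. We may assume $\|h\|_p=1$.

- If $q\le p$, then $\gamma=0$. Take $\kappa=0$ and the zero approximant.
- If $p<q\le2$, then Lemma 5 gives (12) with $\kappa=\gamma$, and $\gamma+(d-1)\kappa=d\gamma<r$.
- If $p\le2<q$, then Lemma 5 gives $S\in\mathcal S_\nu$ with $h-S\in\mathcal B^2_{2\lambda}$ and $\|h-S\|_2\le C\lambda^\gamma\Lambda^\gamma$. Applying Theorem 2 to $h-S$ gives (12) with $\kappa=\gamma+\beta$.
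- If $2<p<q$, then $\gamma=0$. Put $\tau:=\Lambda^{2\beta/p}$ and $h_1:=\Phi_\lambda*(h\mathbf 1_{\{|h|>\tau\}})\in\mathcal B^2_{2\lambda}$. Then $\|h-h_1\|_\infty\le C\tau$ and $\|h_1\|_2\le\tau^{1-p/2}=\tau\Lambda^{-\beta}$. Applying Theorem 2 to $h_1$ gives (12) with $\kappa=2\beta/p$.

In the last two cases, $\gamma+(d-1)\kappa\to d/p<r$ as $\beta\downarrow\beta_0$. So it is enough to take $\beta$ close to $\beta_0$.

*Step 2: summation over scales.* Let $f\in W_p^r(\mathbb B^d)$. By the Poincaré inequality and the Sobolev extension theorem, $f=P_0+F$ on $\mathbb B^d$, where $P_0\in\mathcal P_{r-1}$ and $F$ has norm at most $C$ in the Sobolev space $W^{r,p}(\mathbb R^d)$. For an integer $m\ge r$ put $F_j:=(\Phi_{2^{j+1}m}-\Phi_{2^jm})*F$. Then
$$F_j\in\mathcal B^p_{2^{j+2}m},\qquad\|F_j\|_p\le C(2^jm)^{-r},\qquad F=\Phi_m*F+\sum_{j\ge0}F_j .$$
The series converges in $L^q(\mathbb B^d)$ because $r>d(1/p-1/q)_+$.

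The function $\Phi_m*F\in\mathcal B^\infty_{2m}$ is bounded by $Cm^d$. By Bernstein's inequality, its Taylor polynomial of degree $12m$ approximates it on $\mathbb B^d$ with error at most $Cm^d2^{-12m}$. By Lemma 2, the sum of this polynomial and $P_0$ belongs to $\mathcal S_{Cm^{d-1}}$.

Choose $\varepsilon>0$ with $\gamma+(d-1+\varepsilon)\kappa<r$, and apply (12) to $F_j$ with $\nu_j:=2^{-\varepsilon j}m^{d-1}$. Only finitely many of the approximants are nonzero, and together they use at most $Cm^{d-1}$ radial functions. The errors sum to at most
$$Cm^{\gamma-r}\sum_{j\ge0}2^{j(\gamma-r+(d-1+\varepsilon)\kappa)}\le Cm^{\gamma-r}.$$
Taking $m\sim n^{1/(d-1)}$ proves the upper bound. If $q\le p$, the approximant is a polynomial, so by Lemma 2 its centers may be taken on $\mathbb S^{d-1}$.

*Step 3: the lower bound for $\gamma>0$.* Since $\gamma$ does not change for $q\ge2$, we may assume $p<q\le2$. Thus $\gamma=1/p-1/q$. By dilation it suffices to work on $B_3$.

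For large $n$, let $L$ be the least integer with $c_0L^{d-1}\ge2n$, so that $\delta\sim n^{-1/(d-1)}$. Take $\Gamma'$ from Theorem 3 and put
$$f_0:=\delta^{-d/2}\sum_{x\in\Gamma'}\eta\Big(\frac{\cdot-x}\delta\Big),\qquad\eta_\delta:=\delta^{-d}\eta(\cdot/\delta).$$
Then $\eta_\delta*f_0=\sum_{x\in\Gamma'}\psi_x$. Since $N\delta^d\sim\delta$,
$$\sum_{|\mathbf k|=r}\|D^{\mathbf k}f_0\|_p\le C\delta^{-r-d/2+1/p}.\tag{13}$$

Let $R\in\mathcal R_n$ and $H:=(f_0-R)\mathbf 1_{B_3}$. We may assume $H\in L^q$. The derivatives of order $d$ of $\eta_\delta*H$ have $L^q$ norms at most $C\delta^{-d}\|H\|_q$. Apply the upper bound just proved on the ball $B_2$, with $(d,q,2)$ in place of $(r,p,q)$. It yields $S\in\mathcal S_n$ with
$$\|\eta_\delta*H-S\|_{L^2(B_2)}\le C\delta^{\,d-(1/q-1/2)}\delta^{-d}\|H\|_q=C\delta^{1/2-1/q}\|H\|_q .$$
On $B_2$ we have $\eta_\delta*H=\sum_{x\in\Gamma'}\psi_x-\eta_\delta*R$. There $\eta_\delta*R$ is a uniform limit of elements of $\mathcal S_n$, because $\mathcal S_n$ is dense in $\mathcal R_n$ in $L^1(B_3)$. By Theorem 3, the left side above is therefore at least $\frac18\sqrt N\sim\delta^{(1-d)/2}$. Hence $\|H\|_q\ge c\delta^{1/q-d/2}$. Dividing by the bound in (13) gives the lower bound $c\delta^{r-\gamma}$.

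*Step 4: the lower bound for $\gamma=0$.* It suffices to treat $p=\infty$ and $q=1$, and by density we may replace $\mathcal R_n$ by $\mathcal S_n$. We count sign patterns, following the approach of [11, 12].

Keep the notation (4). Fix $\varphi\in C_c^\infty(B_{1/2})$ with $0\le\varphi\le1$ and $\varphi=1$ on $B_{1/4}$. For $\epsilon\in\{-1,1\}^\Gamma$ put
$$f_\epsilon:=\sum_{x\in\Gamma}\epsilon_x\varphi\Big(\frac{\cdot-x}\delta\Big).$$
Then $c\delta^rf_\epsilon\in W^r_\infty(\mathbb B^d)$. It is enough to find constants $c_1,\theta>0$ such that, for large $L$ and $n=\lfloor c_1L^{d-1}\rfloor$, some $f_\epsilon$ has distance at least $\theta$ from $\mathcal S_n$ in $L^1(\mathbb B^d)$.

Let $K\ge4$ be an integer, and let $k:=K/\delta+1$, which is odd. With $T_k$ the Chebyshev polynomial, put
$$J(t):=\Big(\frac{2T_k(t/2)}{kt}\Big)^2,\qquad h_x(y):=\prod_{i=1}^dJ(y_i-x_i)\quad(x\in\Gamma).$$
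Then $h_x\in\mathcal P_m$ with $m:=2dk$. The identity $J(2\sin\alpha)=\sin^2(k\alpha)/(k\sin\alpha)^2$ shows that $0\le J(t)\le\min\{1,4/(kt)^2\}$ for $|t|\le2$, and that $J(t)\ge1/3$ for $|t|\le1/k$. Consequently $\sum_{x\in\Gamma}h_x\le C$ on $\mathbb B^d$. Also, with inner products taken over $\mathbb B^d$,
$$\epsilon_x\langle f_\epsilon,h_x\rangle\ge\int_{|y-x|<1/k}h_x\,dy-\int_{\mathbb B^d\cap\{|y-x|\ge\delta/4\}}h_x\,dy\ge(c-C/K)k^{-d}.$$
Fix $K$ so large that the right side is at least $c'k^{-d}$ with $c'>0$. Now $k\sim m\sim L$.

Suppose that for every $\epsilon$ there is $R\in\mathcal S_n$ with $\|f_\epsilon-R\|_{L^1(\mathbb B^d)}<\theta\le1$. By (2) and duality, $\|\Pi_mR\|_2\le Cm^d$. By Lemma 4 there is a polynomial $P$ in the range of some $Q\in\mathcal Q$ with $\|\Pi_mR-P\|_2\le C/m$. Since $\langle R,h_x\rangle=\langle\Pi_mR,h_x\rangle$, it follows that
$$\sum_{x\in\Gamma}|\langle f_\epsilon-P,h_x\rangle|\le C(\theta+1/m).$$
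For $\theta$ small and $L$ large, the sign of $\langle P,h_x\rangle$ thus differs from $\epsilon_x$ for at most $L^d/10$ points $x$.

The range of each $Q$ has dimension at most $\ell:=3mn\le Cc_1L^d$. By Lemma 1(a), it produces at most $(8eL^d/\ell)^\ell$ sign vectors $(\operatorname{sgn}\langle P,h_x\rangle)_{x\in\Gamma}$. This number is at most $2^{L^d/4}$ if $c_1$ is small. Each sign vector is within Hamming distance $L^d/10$ of at most $\sum_{i\le L^d/10}\binom{L^d}i\le2^{L^d/2}$ vectors $\epsilon$. Hence
$$2^{L^d}\le m^{C_0n}\,2^{3L^d/4}.$$
This fails for large $L$, because $n\log m=O(L^{d-1}\log L)$. The lower bound $c\delta^r\sim n^{-r/(d-1)}$ follows.

Steps 3 and 4 did not use assumption (3) for the given $r,p,q$, and they apply to any restriction of the centers. This completes the proof. □

## References

1. Agranovsky M L, Quinto E T. Injectivity sets for the Radon transform over circles and complete systems of radial functions. J Funct Anal, 1996, 139: 383–414
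2. Bourgain J. Averages in the plane over convex curves and maximal operators. J Anal Math, 1986, 47: 69–85
3. Bourgain J, Tzafriri L. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel J Math, 1987, 57: 137–224
4. DeVore R, Ron A. Approximation using scattered shifts of a multivariate function. Trans Amer Math Soc, 2010, 362: 6205–6229
5. Geuchen P, Salanevich P, Schavemaker O, Voigtlaender F. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453
6. Goldberg P W, Jerrum M R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach Learn, 1995, 18: 131–148
7. Gordon Y, Maiorov V, Meyer M, Reisner S. On the best approximation by ridge functions in the uniform norm. Constr Approx, 2002, 18: 61–85
8. Kashin B S. Diameters of some finite-dimensional sets and classes of smooth functions. Math USSR Izv, 1977, 11: 317–333
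9. Konovalov V N, Leviatan D, Maiorov V E. Approximation of Sobolev classes by polynomials and ridge functions. J Approx Theory, 2009, 159: 97–108
10. Lin S B, Cao F L, Xu Z B. The essential rate of approximation for radial function manifold. Sci China Math, 2011, 54: 1985–1994
11. Maiorov V E. On best approximation by ridge functions. J Approx Theory, 1999, 99: 68–94
12. Maiorov V E. On best approximation of classes by radial functions. J Approx Theory, 2003, 120: 36–70
13. Maiorov V E. Best approximation by ridge functions in $L_p$-spaces. Ukrainian Math J, 2010, 62: 452–466
14. Nikol'skii S M. Approximation of Functions of Several Variables and Imbedding Theorems. Berlin: Springer, 1975
15. Pisier G. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. No. 5. Palaiseau: École Polytechnique, 1981
16. Rosenthal H P. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. Israel J Math, 1970, 8: 273–303
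17. Stein E M. Maximal functions: spherical means. Proc Natl Acad Sci USA, 1976, 73: 2174–2175
18. Warren H E. Lower bounds for approximation by nonlinear manifolds. Trans Amer Math Soc, 1968, 133: 167–178
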